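# The Optimal Memory Depth of Undirected Consensus Networks for Every Memory Factor and Coupling Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far into the past should an agent look in order to protect a network from noise? We study this question for the single-step memory protocol of Wang, Liu, Xiao, Duan and Zheng on connected undirected graphs, with robustness measured by the $H_2$ metric. They found the optimal depth when present and past information have equal weight and the coupling gain lies in one of two extreme ranges. It is then the largest or the smallest accessible depth. We treat every memory factor in $(0,1)$ and every gain that achieves consensus. We obtain the metric in closed form. Apart from one degenerate case, we prove that the optimal depth is either odd or the largest accessible one, and that it descends monotonically to one as the gain grows. Each switching gain is the unique zero of an explicit monotone function. This description is sharp: every set of intermediate odd depths is the set visited on some unweighted graph. We also determine all strict rankings of the depths that can occur, and show that any odd depth can be the only optimal one even after the memory factor and gain are tuned.

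**Index Terms:** Consensus networks, $H_2$ performance, memory depth, coupling gain, Laplacian spectrum.

## I. Introduction

Local averaging lets a group of agents agree without a coordinator, but it also passes each agent's errors on to the others. Under persistent noise the agents keep fluctuating around their mean. The size of this fluctuation is the squared $H_2$ norm of the network, and reducing it is a basic design goal.

For memoryless protocols on undirected graphs, the metric is a sum over the Laplacian spectrum [2], [3]. The same holds in continuous time under a uniform delay, where the metric increases with the delay [4]. Deliberate use of past states has mostly been studied as a way to converge faster [5], [6], and such acceleration can amplify noise [7].

Wang et al. [1] showed that memory can also suppress noise. Each of their agents mixes its current consensus update, with weight $\alpha$, and the update computed $\theta$ steps earlier, with weight $1-\alpha$. Their Theorem 2 reduces the metric, for gains $\beta<2/\lambda_n$, to one linear system of order $\lfloor(\theta+1)/2\rfloor$ per Laplacian eigenvalue. Their Corollary 2 finds the best depth among $1,\dots,\hat\theta$ when $\alpha=1/2$. It is $\hat\theta$ for $\beta\le1/\lambda_n$, and it is $1$ for $1/\lambda_2\le\beta<2/\lambda_n$. To our knowledge, this is the strongest result available on the problem.

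The second range is empty whenever $\lambda_n\ge2\lambda_2$. For gains between the two ranges, some modes favor long memory and others favor short memory, so the modes cannot be optimized separately. For these gains, and for $\alpha\ne1/2$, the evidence on the optimal depth in [1] is numerical. It suggests a shift from long to short memory as the gain grows. We therefore ask: *what is the optimal depth for an arbitrary memory factor and gain?*

We answer this question for connected undirected graphs and all $\alpha\in(0,1)$.

1. We give the metric in closed form for every depth on the whole consensus region, which extends beyond $2/\lambda_n$ for odd depths (Theorem 1).
2. Except when all modes vanish, an even depth is worse than every larger depth, and an odd depth overtakes a given larger depth at exactly one gain. Hence the optimal depth is a nonincreasing step function of the gain (Theorem 2). This extends all of [1, Corollary 2] to arbitrary $\alpha$ and settles the remaining gains.
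3. Every strict ranking and every set of optimal depths allowed by Theorem 2 occurs on an unweighted graph. Moreover, any odd depth can be the only optimal one under joint tuning of $\alpha$ and $\beta$ (Theorem 3).

Several of our tools are classical. The stability region comes from the theory of trinomials [8]–[10]. The variance computation is a discrete counterpart of that of Küchler and Mensch [11] for the delayed Langevin equation. Deducing monotone minimizers from monotone differences is Topkis's principle [12]. Our graph construction uses the known closeness of the Laplacian spectrum of a dense graph to its degree distribution; see [13].

Section II collects auxiliary results, and Section III states the problem. Section IV proves the three theorems. Section V treats unlimited memory, chains, stars and directed graphs, and Section VI concludes.

**Notations:** $\mathcal I_{a,b}=\{a,a+1,\dots,b\}$, $\mathbf j$ is the imaginary unit, and $\Psi=I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$. We write $\bar\alpha=1-\alpha$ and $\delta=2\alpha-1$, and read $1/|\delta|$ as $\infty$ when $\delta=0$. A graph is *unweighted* if all its edge weights equal one.

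## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ vertices with weights $a_{ij}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

For $\alpha\in(0,1)$, put $D(r)=(1-r^2)(1-\delta^2r^2)$. Expanding the squares gives
$$(1+\delta r^2)^2-4\alpha^2r^2=(1-\delta r^2)^2-4\bar\alpha^2r^2=D(r).\tag{1}$$

**Definition 1.** For $0<r<1$, define $\sigma,\tau>0$ by
$$\cosh\sigma=\frac{1+\delta r^2}{2\alpha r},\qquad \cosh\tau=\frac{1-\delta r^2}{2\bar\alpha r}.$$
For $1<r<1/|\delta|$, define $\sigma,\tau\in(0,\pi)$ by the same equations with $\cos$ in place of $\cosh$. In both cases, for real $\theta\ge0$, let
$$\psi_\theta(r)=\tfrac12\big[(\theta+1)\sigma+\tau\big].$$

These quantities exist by (1). With primes denoting $d/dr$, equation (1) and differentiation give, for $r<1$,
$$2\alpha r\sinh\sigma=2\bar\alpha r\sinh\tau=\sqrt D,\qquad r\sigma'=-\coth\tau,\qquad r\tau'=-\coth\sigma,\tag{2}$$
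and, for $r>1$,
$$2\alpha r\sin\sigma=2\bar\alpha r\sin\tau=\sqrt{-D},\qquad r\sigma'=\cot\tau,\qquad r\tau'=\cot\sigma.\tag{3}$$

**Lemma 1.** *For real $\theta\ge1$, the set $\{r\in(1,1/|\delta|):\psi_\theta(r)<\pi/2\}$ is a nonempty bounded interval $(1,r_\theta)$. The endpoint $r_\theta$ is nonincreasing in $\theta$, and $\psi_\theta\to\pi/2$ as $r\uparrow r_\theta$. On this interval,*
$$\tan\psi_\theta\,\big[(\theta+1)\cot\tau+\cot\sigma\big]>1+\max\{0,-\cot\tau\}.\tag{4}$$

*Proof.* See Appendix A. ∎

The next two lemmas are used to construct examples.

**Lemma 2.** *Let $\mu_1,\dots,\mu_p\in(-\eta,\eta)$ with $p\ge2$, and let $w_1,\dots,w_p>2\eta$ have sum one. Put $\beta^{(n)}=(1+\eta)/n$. For all large $n$ there is a connected, non-complete, unweighted graph on $n$ vertices such that the numbers $1-\beta^{(n)}\lambda_i$, $i\in\mathcal I_{2,n}$, lie in $[-\eta,3\eta]$. The graphs can be chosen so that the empirical distribution of these numbers converges weakly to the distribution with mass $w_j$ at $\mu_j$.*

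**Lemma 3.** *For $\varepsilon>0$ and $v\in\mathbb R^m$, write*
$$\langle f\rangle=\frac1{2m}\sum_{j=1}^m\big[(1+v_j)f(\varepsilon j)+(1-v_j)f(-\varepsilon j)\big].$$
*For $k\in\mathcal I_{1,m}$, let $f_k(\phi)=c_k\phi^{p_k}+O(\phi^{p_k+1})$, where $c_k\ne0$ and the $p_k$ are distinct positive odd integers. For small $\varepsilon$, the affine map $v\mapsto(\langle f_k\rangle)_k$ is a bijection of $\mathbb R^m$. If targets $\gamma_k=o(\varepsilon^{p_k})$ are given, the solution $v$ of $\langle f_k\rangle=\gamma_k$ tends to zero as $\varepsilon\to0$.*

*Proof.* See Appendix B for both lemmas. ∎

## III. Problem Statement

The network of [1] evolves according to
$$x_i(t+1)=\alpha\varphi_i(t)+\bar\alpha\varphi_i(t-\theta)+\omega_i(t),\qquad \varphi_i(t)=x_i(t)+\beta\sum_ja_{ij}[x_j(t)-x_i(t)].\tag{5}$$
Here $\alpha\in(0,1)$ is the memory factor, $\beta>0$ is the coupling gain, and the integer $\theta$ is the memory depth. The $\omega_i$ are uncorrelated white noises with mean zero and variance one. Depth $\theta=0$ gives the memoryless protocol.

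The network *achieves consensus* if, without noise, $\Psi x(t)\to0$ for all initial data. In that case its $H_2$ performance metric is
$$H_\theta=H_\theta(\alpha,\beta)=\lim_{t\to\infty}\mathbb E\|\Psi x(t)\|^2,$$
which is $\|T_{\alpha,\beta,\theta}\|_2^2$ in the notation of [1]. Otherwise we set $H_\theta=\infty$. Given a memory capacity $\hat\theta$, a depth is *optimal* if it minimizes $H_\theta$ over $\mathcal I_{1,\hat\theta}$.

In an orthonormal eigenbasis of $L$, the disagreement $\Psi x$ splits into the scalar systems
$$\xi(t+1)=\alpha\phi\,\xi(t)+\bar\alpha\phi\,\xi(t-\theta)+\omega(t),\tag{6}$$
one for each *mode* $\phi=\phi_i=1-\beta\lambda_i$, $i\in\mathcal I_{2,n}$. Consensus holds exactly when all these systems are asymptotically stable. Writing $h_\theta(\phi)$ for the stationary variance of (6), we then have
$$H_\theta=\sum_{i=2}^nh_\theta(\phi_i).\tag{7}$$

All modes vanish only when $\mathcal G$ is complete with equal weights and $\beta=1/\lambda_n$. We call this the *degenerate case*. There $H_\theta=n-1$ for every depth.

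## IV. Main Results

We first identify the consensus region. We then compute the metric, determine the optimal depth, and show that the resulting description is sharp.

### A. Consensus Analysis

Let $J_\theta=(-1,1)$ and $\bar\beta_\theta=2/\lambda_n$ for even $\theta$. Let $J_\theta=(-r_\theta,1)$ and $\bar\beta_\theta=(1+r_\theta)/\lambda_n$ for odd $\theta$. The following lemma is a case of the classical trinomial criteria [8]–[10], in the form that we need.

**Lemma 4.** *System (6) is asymptotically stable if and only if $\phi\in J_\theta$. Hence (5) achieves consensus if and only if $\beta<\bar\beta_\theta$.*

*Proof.* See Appendix C. ∎

Thus every depth achieves consensus when $\beta<2/\lambda_n$, and some depth does so exactly when $\beta<\bar\beta_1$. If $\theta$ is odd and $\theta'>\theta$, then $J_{\theta'}\subseteq J_\theta$.

### B. Robustness Analysis

**Theorem 1.** *Let $\alpha\in(0,1)$, let $\theta\ge0$ be an integer, and let $0<\beta<\bar\beta_\theta$. Then $H_\theta$ is given by (7) with*
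$$h_\theta(\phi)=\begin{cases}\dfrac{\coth\psi_\theta}{\sqrt D},&0<\phi<1,\ \text{ or }\ \theta\text{ even and }-1<\phi<0,\\[3mm] \dfrac{\tanh\psi_\theta}{\sqrt D},&\theta\text{ odd and }-1<\phi<0,\\[3mm] \dfrac{\tan\psi_\theta}{\sqrt{-D}},&\theta\text{ odd and }-r_\theta<\phi<-1,\end{cases}\tag{8}$$
*where $\psi_\theta$ and $D$ are evaluated at $r=|\phi|$. The remaining values are $h_\theta(0)=1$ and, for odd $\theta$, $h_\theta(-1)=(1+\bar\alpha\theta)/(4\alpha\bar\alpha)$.*

*Proof.* Put $N=\theta+1$, $a=\alpha\phi$ and $b=\bar\alpha\phi$. Consider the Yule–Walker equations
$$R_k=aR_{k-1}+bR_{N-k}\quad(1\le k\le N),\qquad R_0=aR_1+bR_N+1.\tag{9}$$
For any complex solution of (9), the matrix $[R_{|i-j|}]_{i,j=0}^{\theta}$ solves the Lyapunov equation of (6) with state $(\xi(t),\dots,\xi(t-\theta))$. By stability, that equation has only one solution. Hence $h_\theta(\phi)=R_0$, and it suffices to find one solution of (9).

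Assume $\phi\notin\{0,-1\}$. Let $\Delta=\sqrt D$ if $D>0$, and $\Delta=\mathbf j\sqrt{-D}$ if $D<0$. Define
$$q=\frac{2\alpha\phi}{1+\delta\phi^2+\Delta},\qquad\kappa=\frac{2\bar\alpha\phi}{1-\delta\phi^2+\Delta}.\tag{10}$$
By (1), $2aq^{\pm1}=1+\delta\phi^2\mp\Delta$ and $2b\kappa^{\pm1}=1-\delta\phi^2\mp\Delta$. Therefore
$$aq^{-1}+b\kappa=aq+b\kappa^{-1}=1,\qquad a(q^{-1}-q)=\Delta.$$
For every integer $k$, the sequence $S_k=q^k+\kappa q^{N-k}$ then satisfies
$$S_k-aS_{k-1}-bS_{N-k}=q^k(1-aq^{-1}-b\kappa)+\kappa q^{N-k}(1-aq-b\kappa^{-1})=0.$$
Using this identity at $k=0$, we get
$$S_0-aS_1-bS_N=a(S_{-1}-S_1)=\Delta(1-\kappa q^N).$$
Provided that $\kappa q^N\ne1$, a multiple of $S_k$ solves (9), and
$$h_\theta(\phi)=\frac1\Delta\cdot\frac{1+\kappa q^{N}}{1-\kappa q^{N}}.\tag{11}$$

If $|\phi|<1$, then (2) gives $q=(\operatorname{sgn}\phi)e^{-\sigma}$ and $\kappa=(\operatorname{sgn}\phi)e^{-\tau}$. Thus $\kappa q^N=(\operatorname{sgn}\phi)^\theta e^{-2\psi_\theta}$. If $\phi<-1$, then $\theta$ is odd, and (3) gives $\kappa q^N=-e^{-2\mathbf j\psi_\theta}$ with $0<\psi_\theta<\pi/2$. In each case $\kappa q^N\neq1$, and (11) becomes (8).

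The value at $0$ is immediate. The solution of the Lyapunov equation is continuous on $J_\theta$. The value at $-1$ therefore follows from $\sigma\sim\sqrt D/(2\alpha)$ and $\tau\sim\sqrt D/(2\bar\alpha)$ as $r\uparrow1$. ∎

Positive and negative modes disagree about which of two odd depths is better. The next lemma shows that an increase of the gain nevertheless moves the preferences of all modes in the same direction.

**Lemma 5.** *Let $\theta$ be odd, let $\theta'>\theta$, and put $d=h_\theta-h_{\theta'}$ on $J_{\theta'}$. Then $d(0)=0$, and $d'(\phi)>0$ for all $\phi\notin\{0,-1\}$. Moreover, $d\to-\infty$ at the left endpoint of $J_{\theta'}$.*

*Proof.* We treat the depth as a real variable $\vartheta\ge1$. By (2) and (3), the derivatives with respect to $\vartheta$ of $\tanh\psi_\vartheta/\sqrt D$ and $\tan\psi_\vartheta/\sqrt{-D}$ are
$$A_\vartheta(r)=\begin{cases}\dfrac{\sigma}{4\alpha r\sinh\sigma\cosh^2\psi_\vartheta},&0<r<1,\\[3mm] \dfrac{\sigma}{4\alpha r\sin\sigma\cos^2\psi_\vartheta},&1<r<r_\vartheta.\end{cases}$$
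Set $A_\vartheta(1)=1/(4\alpha)$ by continuity.

We claim that $A_\vartheta'(r)>0$ for $r\ne1$. For $r<1$, (2) gives
$$r\frac{A_\vartheta'}{A_\vartheta}=\Big(\coth\sigma-\frac1\sigma\Big)\coth\tau-1+\tanh\psi_\vartheta\,\big[(\vartheta+1)\coth\tau+\coth\sigma\big].$$
The first term is positive. The last term exceeds one, because $\psi_\vartheta>\sigma$. For $1<r<r_\vartheta$, (3) gives
$$r\frac{A_\vartheta'}{A_\vartheta}=\Big(\frac1\sigma-\cot\sigma\Big)\cot\tau-1+\tan\psi_\vartheta\,\big[(\vartheta+1)\cot\tau+\cot\sigma\big].$$
Here $\sigma<\psi_\vartheta<\pi/2$, so $0<1/\sigma-\cot\sigma<1$. The expression is then positive by (4), which proves the claim.

**Case I:** $\phi=r\in(0,1)$. By (8),
$$d(r)=\int_\theta^{\theta'}A_\vartheta(r)\coth^2\psi_\vartheta(r)\,\mathrm d\vartheta.\tag{12}$$
By (2), $\psi_\vartheta$ decreases in $r$. Both factors of the integrand are therefore positive and have positive derivatives, so $d'>0$.

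**Case II:** $\phi=-r<0$ and $\theta'$ is odd. By Theorem 1,
$$-d(-r)=\int_\theta^{\theta'}A_\vartheta(r)\,\mathrm d\vartheta,\tag{13}$$
so $d'(-r)>0$ for $r\neq1$. Now let $r\uparrow r_{\theta'}$. If $r_{\theta'}<r_\theta$, then $h_\theta(-r)$ stays bounded, while $h_{\theta'}(-r)\to\infty$ by Lemma 1. If $r_{\theta'}=r_\theta$, then the integrand is at least $1/(4\alpha r\cos^2\psi_\theta)$, which tends to infinity. Either way, $d\to-\infty$.

**Case III:** $\phi=-r\in(-1,0)$ and $\theta'$ is even. Then $-d(-r)$ equals the right side of (13) plus
$$\frac{\coth\psi_{\theta'}-\tanh\psi_{\theta'}}{\sqrt D}=\int_{\theta'}^\infty A_\vartheta\,(1+\coth^2\psi_\vartheta)\,\mathrm d\vartheta.$$
The right side shows that this additional term is nondecreasing in $r$. The left side shows that it is smooth and tends to infinity as $r\uparrow1$. ∎

Let $\mathcal D$ consist of $\hat\theta$ and the odd integers in $\mathcal I_{1,\hat\theta}$.

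**Theorem 2.** *Let $\mathcal G$ be connected and undirected, $\alpha\in(0,1)$ and $\hat\theta\ge2$. Consider gains in $(0,\bar\beta_1)$, and exclude the degenerate case in statements 1), 3) and 4).*

1) *If $\theta\ge0$ is even, $\theta'>\theta$ and $\beta<2/\lambda_n$, then $H_{\theta'}<H_\theta$. In particular, memory of any depth strictly improves on the memoryless protocol. At every gain, each optimal depth lies in $\mathcal D$.*

2) *If $\theta$ is odd and $\theta'>\theta$, then $H_\theta-H_{\theta'}$ is strictly decreasing in $\beta\in(0,\bar\beta_{\theta'})$. It has exactly one zero $\beta_{\theta,\theta'}$ there, and $1/\lambda_n\le\beta_{\theta,\theta'}\le1/\lambda_2$.*

3) *A depth $\theta\in\mathcal D$ is optimal if and only if*
$$\max_{\theta'\in\mathcal D,\ \theta'>\theta}\beta_{\theta,\theta'}\ \le\ \beta\ \le\ \min_{\theta'\in\mathcal D,\ \theta'<\theta}\beta_{\theta',\theta},\tag{14}$$
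*where a bound over an empty set is omitted.*

4) *If $\theta$ is optimal at $\beta$ and $\theta'$ is optimal at $\beta'>\beta$, then $\theta'\le\theta$. The only optimal depth is $\hat\theta$ below the gain $\min_{\theta\in\mathcal D\setminus\{\hat\theta\}}\beta_{\theta,\hat\theta}$, and it is $1$ above the gain $\max_{\theta\in\mathcal D\setminus\{1\}}\beta_{1,\theta}$. Both of these gains lie in $(0,\bar\beta_1)$.*

*Proof.* **Proof of 1).** Let $0<|\phi|<1$. Since $\theta$ is even and $\psi_{\theta'}>\psi_\theta$, (8) gives
$$h_{\theta'}(\phi)\le\frac{\coth\psi_{\theta'}}{\sqrt D}<\frac{\coth\psi_\theta}{\sqrt D}=h_\theta(\phi).$$
Some mode is nonzero, so $H_{\theta'}<H_\theta$. Thus no even depth below $\hat\theta$ is optimal for $\beta<2/\lambda_n$. For $\beta\ge2/\lambda_n$, even depths have $H_\theta=\infty$, whereas $H_1<\infty$.

**Proof of 2).** We have $H_\theta-H_{\theta'}=\sum_{i\ge2}d(1-\beta\lambda_i)$. By Lemma 5, every summand is continuous and strictly decreasing in $\beta$, and has the sign of $1-\beta\lambda_i$. The sum is therefore positive for $\beta<1/\lambda_n$, and negative at any admissible $\beta>1/\lambda_2$. As $\beta\uparrow\bar\beta_{\theta'}$, the summand with $i=n$ tends to $-\infty$, and the others are bounded above. The statement follows.

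**Proof of 3).** Let $\theta<\theta'$ be elements of $\mathcal D$, so that $\theta$ is odd. By 2), for all $\beta<\bar\beta_\theta$, the difference $H_{\theta'}-H_\theta$ has the sign of $\beta-\beta_{\theta,\theta'}$. This includes the gains at which $H_{\theta'}=\infty$.

Now fix $\theta\in\mathcal D$. If $\theta$ is optimal, then $H_\theta\le H_1<\infty$, so $\beta<\bar\beta_\theta$. Condition (14) also implies $\beta<\bar\beta_\theta$, because either $\theta=1$ or $\beta\le\beta_{1,\theta}<\bar\beta_\theta$. For such $\beta$, the sign rule shows that (14) is equivalent to $H_\theta\le H_{\theta'}$ for all $\theta'\in\mathcal D$. By 1), this is equivalent to optimality.

**Proof of 4).** If $\theta<\theta'$, then (14) gives $\beta'\le\beta_{\theta,\theta'}\le\beta$, a contradiction. The remaining claims follow from 2) and 3). ∎

For $\alpha=1/2$, statements 1) and 2) imply every inequality of [1, Corollary 2]. Statement 4) shows that the shift from long to short memory, observed numerically in [1], takes place on every graph and never reverses. Each switching gain can be computed from (8) by bisection.

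### C. Sharpness Analysis

Theorem 2 leaves room for intermediate optimal depths and for many rankings of the depths. All of these possibilities occur.

**Theorem 3.** *Let $\hat\theta\ge2$. In statements 1) and 2), fix any $\alpha\in(0,1)$.*

1) *A strict ordering of $H_0,\dots,H_{\hat\theta}$ occurs for some connected unweighted graph and some $\beta\in(0,2/\lambda_n)$ if and only if it ranks every even depth as worse than all larger depths. There are exactly $\hat\theta!!=\hat\theta(\hat\theta-2)(\hat\theta-4)\cdots$ such orderings.*

2) *Let $\{1,\hat\theta\}\subseteq\mathcal S\subseteq\mathcal D$. There is a connected unweighted graph on which $\mathcal S$ is exactly the set of depths that are optimal for some $\beta\in(0,\bar\beta_1)$. Each of them is the only optimal depth on an open interval of gains.*

3) *For every odd $\theta^*\le\hat\theta$, there is a connected unweighted graph such that*
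$$\inf_{\alpha\in(0,1),\,\beta>0}H_{\theta^*}<\inf_{\alpha\in(0,1),\,\beta>0}H_\theta\qquad\text{for all }\theta\in\mathcal I_{1,\hat\theta}\setminus\{\theta^*\}.$$

*Proof.* Put $h_\infty=D^{-1/2}$. On the set $\alpha\in[0,1]$, $|\phi|\le1/2$, the quantities in (10) are smooth and satisfy $|q|,|\kappa|\le2/3$. Hence (11) gives
$$e_\theta:=h_\theta-h_\infty=\phi^{\theta+2}g_\theta(\alpha,\phi),\qquad g_\theta(\alpha,0)=2\alpha^{\theta+1}\bar\alpha,\tag{15}$$
with $g_\theta$ smooth on that set.

In each part we use Lemma 3 to choose a weighted average $\langle\cdot\rangle$. We take $\varepsilon$ so small that $|v_j|<1/2$ for all $j$ and $\eta:=(m+1)\varepsilon<\min\{1/20,1/(8m)\}$. Lemma 2 then applies to the points $\pm\varepsilon j$ with weights $(1\pm v_j)/(2m)$.

Multiplying the gain by $1+y$ sends a mode $\phi$ to $\phi-y(1-\phi)$. For $|y|\le1/4$, all modes of the graphs of Lemma 2 stay in $[-1/2,1/2]$. There $h_\theta$ is bounded and Lipschitz, uniformly in $\alpha$. Therefore, as $n\to\infty$,
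$$\frac{H_\theta\big(\alpha,(1+y)\beta^{(n)}\big)}{n-1}\longrightarrow F_\theta(\alpha,y):=\big\langle h_\theta(\phi-y(1-\phi))\big\rangle,\tag{16}$$
uniformly in $\alpha\in(0,1)$ and $|y|\le1/4$. Define $F_\infty$ in the same way from $h_\infty$.

**Proof of 1).** Necessity is statement 1) of Theorem 2. To count the admissible orderings, insert the depths one at a time in decreasing order. An even depth must take the worst position, and an odd depth $\theta$ has $\hat\theta-\theta+1$ positions available. This gives $\hat\theta!!$ orderings.

Fix an admissible ordering. Let $\operatorname{rk}(\theta)$ be the position of $\theta$, with $1$ the best. For odd $\theta$, let $k(\theta)$ be the largest even depth that is ranked worse than $\theta$, so that $k(\theta)\ge\theta-1$. Apply Lemma 3 to the functions $e_\theta$ with odd $\theta\le\hat\theta$, using the targets
$$\langle e_\theta\rangle=\operatorname{rk}(\theta)\,\varepsilon^{k(\theta)+7/2}=o(\varepsilon^{\theta+2}).$$
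For even $k$, (15) shows that $\langle e_k\rangle$ lies between two positive multiples of $\varepsilon^{k+2}$. For small $\varepsilon$, all comparisons are then as prescribed:

- The even depths improve as they increase.
- For even $k$ and odd $\theta$, we have $\langle e_k\rangle>\langle e_\theta\rangle$ exactly when $k\le k(\theta)$. These are the even depths prescribed to be worse than $\theta$.
- Two odd depths with equal values of $k(\cdot)$ are ordered by $\operatorname{rk}$. If their values differ, an even depth lies between them in both orderings.

Since $F_\theta(\alpha,0)=\langle h_\infty\rangle+\langle e_\theta\rangle$, (16) transfers the ordering to a graph with large $n$. Its gain satisfies $\beta^{(n)}\lambda_n\le1+\eta<2$.

**Proof of 2).** Apply Lemma 3 to the functions $h_\theta-h_{\hat\theta}$, $\theta\in\mathcal D\setminus\{\hat\theta\}$, with zero targets. Their leading powers are $\phi^{\theta+2}$ by (15). Fix a small $\varepsilon$, and call the solution $v^0$. All $F_\theta$ with $\theta\in\mathcal D$ then coincide at $y=0$.

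Let $\ell_\theta=\partial_y(F_\theta-F_{\hat\theta})$ at $y=0$. For $\theta<\theta'$ in $\mathcal D$, Lemma 5 gives
$$\ell_\theta-\ell_{\theta'}=-\big\langle(1-\phi)(h_\theta-h_{\theta'})'\big\rangle<0.$$
So the slopes increase strictly from $\ell_1$ to $\ell_{\hat\theta}=0$.

Put $c_\theta=\ell_\theta^2/2$ for $\theta\in\mathcal S$, and $c_\theta=\ell_1^2+1$ for $\theta\in\mathcal D\setminus\mathcal S$. By the bijectivity in Lemma 3, there is a vector $v^1$ such that $v=v^0+\zeta v^1$ gives $\langle h_\theta-h_{\hat\theta}\rangle=\zeta c_\theta$ for all $\theta\in\mathcal D$. With these weights, as $\zeta\downarrow0$,
$$\zeta^{-1}(F_\theta-F_{\hat\theta})(\alpha,\zeta s)\longrightarrow c_\theta+\ell_\theta s\qquad\text{uniformly for }s\in[0,-\ell_1].$$
For $\theta\notin\mathcal S$, the limit is at least $1$, so $\theta$ is worse than $\hat\theta$ on the whole interval. For $\theta\in\mathcal S$, the limit equals $\frac12(\ell_\theta+s)^2-\frac12s^2$. Hence $\theta$ is the unique minimizer in $\mathcal D$ at $s=-\ell_\theta$.

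These strict inequalities persist for a small fixed $\zeta$ and then, by (16), for a graph with large $n$. We obtain an interval of gains on which the optimal depths are exactly the elements of $\mathcal S$. Each is the only optimum at some gain, and hence near that gain. The optimum is $\hat\theta$ at the left end of the interval and $1$ at the right end. The graph is not complete, so statement 4) of Theorem 2 excludes other optimal depths outside the interval.

**Proof of 3).** Apply Lemma 3 at $\alpha=1/2$ to the function $(1-\phi)h_\infty'(\phi)=\phi+O(\phi^2)$ and to the $e_\theta$ with odd $\theta\le\hat\theta$. Use the targets
$$\langle(1-\phi)h_\infty'\rangle=0,\qquad\langle e_{\theta^*}\rangle=-\varepsilon^{\theta^*+5/2},\qquad\langle e_\theta\rangle=\varepsilon^{\theta+5/2}\quad(\theta\text{ odd},\ \theta\ne\theta^*).$$
Let $F^\circ=F_\infty(\frac12,0)=1+O(\varepsilon^2)$ and $E_\theta=F_\theta-F_\infty$. Then $F_{\theta^*}(\frac12,0)<F^\circ$. Every other $\theta\in\mathcal I_{1,\hat\theta}$ has $E_\theta(\frac12,0)\ge\varepsilon^{\theta+5/2}$ for small $\varepsilon$; for even $\theta$ this follows from (15). We show that no tuning brings such a depth below the level $F^\circ$. The positive constants $c$ and $C$ below depend only on $\hat\theta$.

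Put $Z=|y|+\varepsilon|\delta|$, where $|y|\le1/4$. The first target gives $\partial_yF_\infty(\frac12,0)=0$. Since $h_\infty''\ge1$ at $\alpha=1/2$, it follows that $F_\infty(\frac12,y)\ge F^\circ+y^2/4$. Changing the memory factor from $1/2$ to $\alpha$ raises $h_\infty(\phi)$ by at least $\delta^2\phi^2/2$. The images of the points $\pm\varepsilon$ are $2\varepsilon(1+y)$ apart, so one of them has modulus at least $3\varepsilon/4$. Consequently,
$$F_\infty(\alpha,y)\ge F^\circ+cZ^2.$$

Next, vary first $\alpha$ and then $y$ in $E_\theta$. By (15), the two changes are $O(|\delta|\varepsilon^{\theta+2})$ and $O(|y|(\varepsilon+|y|)^{\theta+1})$. Since $\theta\ge1$,
$$|E_\theta(\alpha,y)-E_\theta(\tfrac12,0)|\le CZ\varepsilon^{\theta+1}+C|y|^3.$$
Let $y_0=\min\{1/4,c/(2C)\}$. For $|y|\le y_0$, all $\alpha$, and $\theta\ne\theta^*$, we obtain
$$F_\theta(\alpha,y)-F^\circ\ \ge\ \varepsilon^{\theta+5/2}+\frac c2Z^2-CZ\varepsilon^{\theta+1}\ \ge\ \varepsilon^{\theta+5/2}-\frac{C^2}{2c}\varepsilon^{2\theta+2}.\tag{17}$$
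The right side is positive for small $\varepsilon$, because $2\theta+2\ge\theta+3$.

It remains to consider $|y|>y_0$. For small $\varepsilon$, every mode of the graph then has modulus at least $y_0(1-3\eta)-3\eta\ge y_0/2$. With $a=\alpha\phi$ and $b=\bar\alpha\phi$, the impulse response of (6) contains the three terms $1$, $a$ and $a^{\theta+1}+b$. Either $|a|\ge y_0/8$, or $|b|\ge3y_0/8$ and $|a^{\theta+1}+b|\ge y_0/4$. Hence, for small $\varepsilon$,
$$\frac{H_\theta}{n-1}\ge1+\frac{y_0^2}{64}>F^\circ.\tag{18}$$

Fix such an $\varepsilon$ and take $n$ large. By (16)–(18), $H_\theta\ge(n-1)F^\circ$ for all $\alpha$, $\beta$ and $\theta\ne\theta^*$. On the other hand, $H_{\theta^*}(\frac12,\beta^{(n)})<(n-1)F^\circ$. ∎

## V. Discussion

### A. Marginal Utility of Deep Memory

For $\beta<2/\lambda_n$, Theorem 1 gives
$$H_\infty:=\lim_{\theta\to\infty}H_\theta=\sum_{i=2}^n\frac1{\sqrt{(1-\phi_i^2)(1-\delta^2\phi_i^2)}}.$$
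The limit is smallest at $\alpha=1/2$, where it equals $\sum_i(1-\phi_i^2)^{-1/2}$. This corrects the value $\sum_i2/(2-\phi_i^2)$ stated in [1, Section V-C].

We can also give conditions under which additional capacity keeps helping, or stops doing so.

**Corollary 1.** *Let $\alpha\in(0,1)$ and $0<\beta<\bar\beta_1$, and exclude the degenerate case.*

1) *If $\beta(\lambda_i+\lambda_{n+2-i})\le2$ for all $i\in\mathcal I_{2,n}$, then $H_1>H_3>H_5>\cdots$. Every optimal depth is then $\hat\theta$ or the largest odd integer not exceeding $\hat\theta$.*

2) *If $\beta>2/(\lambda_2+\lambda_n)$, then the optimal depths remain bounded as $\hat\theta\to\infty$.*

*Proof.* In 1), the hypothesis says that $\phi_i+\phi_{n+2-i}\ge0$, which also places all modes in $(-1,1)$. Let $d=h_\theta-h_{\theta+2}$ with $\theta$ odd. By (12) and (13), $d(r)+d(-r)>0$ for $0<r<1$. Since $d$ is increasing,
$$d(\phi_i)+d(\phi_{n+2-i})\ge d(\phi_i)+d(-\phi_i)\ge0,$$
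and the last inequality is strict when $\phi_i\ne0$. Summing over $i$ gives $H_\theta>H_{\theta+2}$. The second claim follows from statement 1) of Theorem 2.

For 2), it suffices to find one depth whose metric is below $\lim_\theta H_\theta$. If $\beta\ge2/\lambda_n$, this limit is infinite by Lemma 4 and Theorem 1, and depth $1$ serves. Otherwise $\phi_n$ is negative and exceeds every positive mode in modulus. Along odd depths, (8) gives
$$h_\theta(\phi)-h_\infty(\phi)\sim2(\operatorname{sgn}\phi)D^{-1/2}e^{-(\theta+1)\sigma-\tau}\qquad(\phi\ne0).$$
Since $\sigma$ decreases strictly in $|\phi|$, the term of $\phi_n$ dominates all positive terms. Hence $H_\theta<H_\infty$ for large odd $\theta$. ∎

### B. Optimal Memory Depth over Chains and Stars

Consider unweighted graphs with $n\ge3$. The chain satisfies $\lambda_i+\lambda_{n+2-i}=4$ for all $i$. The nonzero eigenvalues of the star are $1$, with multiplicity $n-2$, and $n$. In both families the two conditions of Corollary 1 are complementary. The optimal depth thus grows without bound with the capacity exactly when $\beta\le1/2$ on the chain, and exactly when $\beta\le2/(n+1)$ on the star.

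The graphs of Theorem 3 are large and dense, but intermediate optimal depths already occur on three vertices.

**Corollary 2.** *On the unweighted star with $n\ge3$ vertices, and for any $\alpha\in(0,1)$, every odd depth is strictly better than all other depths on some open interval of gains.*

*Proof.* Let $\theta$ be odd and $\beta=\beta_{\theta,\theta+2}$. Corollary 1 gives $\beta>2/(n+1)$. The modes are therefore $p=1-\beta$ and $-r=1-n\beta<0$, with $r>p$. Since $H_\theta=H_{\theta+2}$, Lemma 5 forces $p>0$. By (12) and (13),
$$(n-2)\int_\theta^{\theta+2}A_\vartheta(p)\coth^2\psi_\vartheta(p)\,\mathrm d\vartheta=\int_\theta^{\theta+2}A_\vartheta(r)\,\mathrm d\vartheta.$$
The ratio of the right integrand to the left one increases strictly in $\vartheta$. Indeed, for $r<1$ its logarithmic derivative is
$$\sigma(p)\coth\psi_\vartheta(p)-\sigma(r)\tanh\psi_\vartheta(r)>0.$$
For $r\ge1$, the right integrand is nondecreasing and the left one is strictly decreasing.

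If depth $\theta+4$ achieves consensus, integration over $[\theta+2,\theta+4]$ now gives $H_{\theta+4}>H_{\theta+2}$. Otherwise this inequality is trivial. Hence $\beta_{1,3}>\beta_{3,5}>\cdots$.

Put $\beta_{-1,1}=\bar\beta_1$. On $(\beta_{\theta,\theta+2},\beta_{\theta-2,\theta})$, depth $\theta$ is strictly best among the odd depths. Every even depth either fails to achieve consensus or is worse than the next odd depth. ∎

For example, take $n=4$, $\alpha=1/2$ and $\beta=0.42$. Then $H_1\approx3.829$, $H_3\approx3.810$, $H_5\approx3.817$ and $H_\infty\approx3.819$.

### C. Directed Graphs and Multi-step Memory

The comparison with the memoryless protocol needs neither symmetry nor a single remembered step. The proof below is Littlewood's subordination argument [14], applied to a matrix function.

**Proposition 1.** *Let $L$ be the Laplacian of a directed graph, and suppose that the memoryless protocol achieves consensus at the gain $\beta$. Replace the update in (5) by $\sum_{k=0}^{\hat\theta}p_k\varphi_i(t-k)+\omega_i(t)$, where $p_k\ge0$ and $\sum_kp_k=1$. Then the network achieves consensus, and its metric is at most $H_0$. The inequality is strict if at least two $p_k$ are positive and $M:=\Psi(I_n-\beta L)\ne0$.*

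*Proof.* We have $M=M\Psi$, so the hypothesis makes $M$ Schur stable. The disagreement satisfies
$$\Psi x(t+1)=M\sum_kp_k\Psi x(t-k)+\Psi\omega(t).$$
The polynomial $P(z)=\sum_kp_kz^{k+1}$ has $|P|\le1$ on the closed unit disc. Thus $I_n-P(z)M$ is invertible there, and consensus holds.

Let $G_k=(I_n-PM)^{-1}M^k\Psi$. The metric is the squared $H_2$ norm $\|G_0\|_2^2$. Since $G_k=M^k\Psi+PG_{k+1}$ and $P(0)=0$,
$$\|G_k\|_2^2=\|M^k\Psi\|_F^2+\|PG_{k+1}\|_2^2\le\|M^k\Psi\|_F^2+\|G_{k+1}\|_2^2.$$
As $\|G_k\|_2\to0$, summation gives $\|G_0\|_2^2\le\sum_k\|M^k\Psi\|_F^2=H_0$. Under the additional hypotheses, $G_1\neq0$ and $|P|<1$ almost everywhere on the unit circle. The step $k=0$ is then strict. ∎

## VI. Conclusion

We determined the optimal depth of the single-step memory protocol on connected undirected graphs, for every memory factor in $(0,1)$ and every gain that achieves consensus. Outside the degenerate case, it descends from the memory capacity to one through odd values as the gain grows. Any set of intermediate odd values can occur, and an intermediate depth can remain optimal after the other parameters are tuned. We have not determined the optimal depth on directed graphs, or whether the optimal pair $(\alpha,\beta)$ at a fixed depth is unique.

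## Appendix A: Proof of Lemma 1

Put $N=\theta+1\ge2$, and suppose that $\psi_\theta(r)<\pi/2$. Then $\sigma<\psi_\theta<\pi/2$. If $\tau\le\pi/2$, the left side of (4) is at least $\tan\psi_\theta\cot\sigma>1$.

If $\tau>\pi/2$, put $\tau_0=\pi-\tau$, so that $N\sigma<\tau_0<\pi/2$. The function $s\cot s$ decreases on $(0,\pi)$, so $\cot\sigma\ge N\cot N\sigma$. The left side of (4) is therefore at least
$$N\cot\frac{\tau_0-N\sigma}2\,(\cot N\sigma-\cot\tau_0)=\frac{2N\cos^2\frac{\tau_0-N\sigma}2}{\sin N\sigma\,\sin\tau_0}\ge\frac2{\sin\tau_0}>1+\cot\tau_0.$$
This proves (4).

By (3) and (4), $\psi_\theta'>0$ wherever $\psi_\theta<\pi/2$. Hence $\psi_\theta$ cannot return below $\pi/2$ after reaching that value. Also $\psi_\theta\to0$ as $r\downarrow1$, so the set in question is a nonempty interval $(1,r_\theta)$. It is bounded if $\delta\ne0$. It is also bounded if $\delta=0$, because then $\psi_\theta\to(N+1)\pi/4$ as $r\to\infty$. The endpoint is nonincreasing in $\theta$ because $\psi_\theta$ increases with $\theta$.

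If $r_\theta<1/|\delta|$, continuity gives $\psi_\theta(r_\theta)=\pi/2$. If $r_\theta=1/|\delta|$, then
$$\cos(\sigma+\tau)=\frac{2-(1+\delta^2)r^2}{(1-\delta^2)r^2}\longrightarrow-1\qquad\text{as }r\uparrow r_\theta.$$
Since $\sigma+\tau<2\psi_\theta<\pi$, again $\psi_\theta\to\pi/2$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

For Lemma 2, choose integers $n_j$ with sum $n$ and $n_j/n\to w_j$. Choose even integers $k_j$ with $\beta^{(n)}k_j\to\mu_j+\eta\in(0,2\eta)$. Since $w_j>2\eta$, we have $0<k_j<n_j$ for large $n$. Take a $k_j$-regular ring lattice on $n_j$ vertices for each $j$, and let $\mathcal G$ be the complement of their disjoint union. This graph is connected because $p\ge2$, and it is not complete.

On $\mathbf 1_n^\perp$, the Laplacians of a graph and its complement add up to $nI_n$. Thus the numbers $1-\beta^{(n)}\lambda_i$, $i\ge2$, are
$$-\eta+\beta^{(n)}(k_j-\nu),$$
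where $\nu$ runs over the adjacency eigenvalues of the $j$-th lattice, $j\in\mathcal I_{1,p}$, and one copy of $-\eta$ is removed. Since $|\nu|\le k_j$, these numbers lie in $[-\eta,3\eta]$ for large $n$. On the $j$-th lattice, the mean of $(\beta^{(n)}\nu)^2$ equals $(\beta^{(n)})^2k_j$, which tends to zero. The numbers from that lattice therefore concentrate at $\mu_j$.

For Lemma 3, the expansions of the $f_k$ give
$$\frac{m\langle f_k\rangle}{c_k\varepsilon^{p_k}}=O(\varepsilon)+\sum_{j=1}^m\big(j^{p_k}+O(\varepsilon)\big)v_j,$$
with error terms independent of $v$. By Descartes' rule of signs, a nonzero polynomial with at most $m$ terms has at most $m-1$ positive zeros. So the matrix $[j^{p_k}]$ is invertible, and both claims follow. ∎

## Appendix C: Proof of Lemma 4

Put $N=\theta+1$. System (6) is asymptotically stable exactly when $Q(z)=1-\alpha\phi z-\bar\alpha\phi z^N$ has no zero in the closed unit disc. This holds for $|\phi|<1$ by the triangle inequality. It fails for $\phi\ge1$, since $Q(1)\le0<Q(0)$. For even $\theta$ it also fails for $\phi\le-1$, since $Q(-1)\le0$.

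Now let $\theta$ be odd and $\phi=-r\le-1$. Consider $\tilde Q(z)=Q(-z)=1-\alpha rz+\bar\alpha rz^N$.

- If $r=1$, a zero in the closed disc would require both $z=1$ and $z^N=-1$. So the system is stable.
- If $\delta r\ge1$, then $\tilde Q(1)\le0$, and stability fails.
- If $\delta r\le-1$, then $\bar\alpha r>1$. The product of the zeros has modulus less than one, and stability fails.

For $1<r<1/|\delta|$, we count zeros as in Bohl's theorem [8]. Definition 1 and (3) give $1-\alpha re^{\mathbf j\sigma}=\bar\alpha re^{-\mathbf j\tau}$. On the circle $z=e^{\mathbf j\upsilon}$, put $w=(1-\alpha rz)/(\bar\alpha rz^N)$. Then $|w|<1$ for $|\upsilon|<\sigma$, $|w|>1$ for $\sigma<\upsilon<2\pi-\sigma$, and $w=e^{\mp2\mathbf j\psi_\theta}$ at $\upsilon=\pm\sigma$. Thus $\tilde Q$ has a zero on the circle exactly when $\psi_\theta\in\pi/2+\pi\mathbb Z$.

Otherwise write $\psi_\theta=k\pi+\psi^\circ$ with $k\in\mathbb Z$ and $|\psi^\circ|<\pi/2$. On the first arc, $\tilde Q=\bar\alpha rz^N(1+w)$ with $\operatorname{Re}(1+w)>0$. Its argument changes there by $2N\sigma-2\psi^\circ$. On the second arc, $\tilde Q=(1-\alpha rz)(1+1/w)$, and neither factor meets $(-\infty,0]$. Its argument changes there by $2\tau-2\psi^\circ$.

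The total change is $4k\pi$, so $\tilde Q$ has $2k$ zeros in the disc. Stability is therefore equivalent to $\psi_\theta<\pi/2$, that is, to $r<r_\theta$. Finally, all modes lie in $[\phi_n,1)$, so consensus is equivalent to $\phi_n\in J_\theta$. ∎
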